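# From Newton to Euler at Fixed Density: an Exact Continuation for Band-Limited Forces

Claude

*Autonomous unpublished manuscript*

**Abstract**—We derive the compressible Euler equations from a deterministic Newtonian system with a fixed pair potential, in any dimension and at fixed microscopic density. The potential is radial, and its Fourier transform is smooth, nonnegative, compactly supported and positive at the origin. The particles start at zero temperature, very close to a periodically deformed lattice. The Euler solution is classical, has quadratic pressure, and keeps the nonzero reciprocal lattice vectors outside a ball containing the support of this transform. Then every particle follows its fluid trajectory, with an explicit error. For these potentials, this turns the formal continuation of Nikitin, Canudas-de-Wit and Frasca into a convergence theorem and removes its isotropy assumption. We also prove converses in dimension at least two. If the particles follow the fluid to a vanishing fraction of their spacing, for an open set of deformations, then the pressure is quadratic and the force has infinite range. Among radial Schwartz potentials, ours are the only ones for which this holds stably on all sufficiently dense lattices.

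**Index Terms**—Continuation, Euler equations, hydrodynamic limit, particle systems.

## I. Introduction

A fluid consists of particles obeying Newton's laws, yet its motion is described by a few continuous fields. The most direct link between the two descriptions is the *hydrodynamic scaling* of Morrey [2]. The force and the microscopic density are kept fixed, while space and time are contracted by the same factor $\varepsilon$.

Nikitin, Canudas-de-Wit and Frasca [1] approached this problem by *continuation*, which replaces differences between lattice-labelled particles by derivatives. Their Theorem 3 states that a valid continuation leads from Newton's laws to the Euler equations if the compression tensor is isotropic. Validity is an algebraic property, and the comparison of solutions is left open there. Isotropy is also restrictive: in dimension $n\ge2$ it makes the density constant in space (Remark 1).

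In the hydrodynamic scaling, the Euler equations were obtained for a Hamiltonian system with added *noise* [3]. Deterministic results exist for one-dimensional integrable models such as hard rods [4]. The recent review [5] lists the general deterministic problem as open.

Other derivations change the scaling. In the *dilute* regime the microscopic density vanishes and the limit passes through the Boltzmann equation [6]. In the regime of *moderate interaction*, introduced for this problem by Oelschläger [7] and developed in [8], [9], the number of particles within the range of the force tends to infinity.

The hydrodynamic scaling is retained in the justifications of the *Cauchy–Born rule* [10]–[12]. These works assume a lattice with positive stiffness in all directions. For $n\ge2$ their limit is therefore an elastic solid.

We use the potentials studied by Sütő [13], whose Fourier transform is nonnegative and compactly supported. He proved that all sufficiently dense lattices are ground states, with an energy depending only on the density, and noted the resemblance to a compressible fluid. The vanishing of the shear moduli is discussed in [14]. This degeneracy makes a fluid limit possible, but it also removes the stability on which [10]–[12] rely.

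Our idea is to accept a large loss of stability and to pay for it with accuracy. We show that perturbations grow at most like $\exp(C\varepsilon^{-1/2})$. We also construct a lattice motion that solves Newton's equations up to an error $\exp(-c\varepsilon^{-2/3})$. The proof combines the modulated energy of [7], [15], the regularization of degenerate energies from [16], and analytic norms with shrinking radius as in [17].

The result, Theorem 1, concerns periodic $H^s$ Euler solutions with quadratic pressure, $s>n/2+1$, under an explicit high-density condition. Particles started very close to a prescribed lattice follow the fluid within $O(\varepsilon^\gamma)$, where $\gamma\to2$ as $s\to\infty$. We know of no earlier derivation of the Euler equations in dimension $n\ge2$ with a fixed pair potential, fixed density and no noise. It is a zero-temperature result, and it does not settle the problem at positive temperature.

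Section II introduces the system and the assumptions. Section III proves convergence. Section IV shows that the density condition, the pressure law and the class of potentials are forced by tracking on the scale of the particle spacing. Technical estimates are in the Appendix.

## II. System of particles

### A. Scaling

As in [1], particles of unit mass are labelled by $i\in\mathbb Z^n$ and interact through a radial potential $V$. Multiplying positions and time by $\varepsilon=1/L$, $L\in\mathbb N$, gives

$$\dot x_i=v_i,\qquad \dot v_i=-\frac1\varepsilon\sum_{j\ne i}\nabla V\Big(\frac{x_i-x_j}{\varepsilon}\Big).\tag{1}$$

Fix a matrix $B$ with $\det B>0$, and put $\Gamma=B\mathbb Z^n$ and $\Omega=\mathbb R^n/\Gamma$. We consider *periodic* solutions, for which $x_{i+Lq}=x_i+Bq$ for all $q\in\mathbb Z^n$. One period is labelled by $\Lambda=\{0,\dots,L-1\}^n$.

An *index function* is a diffeomorphism $M_0$ of $\mathbb R^n$ such that $M_0(x)-B^{-1}x$ is $\Gamma$-periodic. It defines the density $\rho_0=\det\nabla M_0$. Given also a periodic velocity $u_0$, consider the Euler equations

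$$\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_tu+(u\cdot\nabla)u+\frac{\nabla P(\rho)}{\rho}=0.\tag{2}$$

Let $\Phi_t$ be the flow of $u$, and set

$$M(t,\cdot)=M_0\circ\Phi_t^{-1},\qquad X(t,\cdot)=\Phi_t\circ M_0^{-1}.$$

Then $\nabla M$ is the compression tensor of [1] and $\rho=\det\nabla M$. The fluid trajectory assigned to particle $i$ is $X(t,\varepsilon i)$.

### B. Motivating Example

The lattice $x_i=\varepsilon Fi$ has density $\rho=1/\det F$ and energy per particle

$$W(F)=\frac12\sum_{q\ne0}V(Fq).$$

Write $\hat V(\omega)=\int V(x)e^{-\mathrm i\omega\cdot x}dx$. For a Schwartz potential, Poisson summation gives

$$W(F)=\frac\rho2\sum_{m\in\mathbb Z^n}\hat V(2\pi F^{-T}m)-\frac{V(0)}2.\tag{3}$$

The term $m=0$ produces the pressure $\hat V(0)\rho^2/2$. The other terms depend on the shape of the lattice. As observed in [13], they vanish when the nonzero reciprocal vectors $2\pi F^{-T}m$ avoid the support of $\hat V$.

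*Remark 1 (Isotropy).* The shape is eliminated in [1] by assuming that $\nabla M$ is everywhere a scalar times a rotation. Then $M(t,\cdot)$ is a conformal diffeomorphism of $\mathbb R^n$. For $n\ge2$ a smooth map of this kind is affine, by Liouville's theorem if $n\ge3$ and by the classification of injective entire functions if $n=2$. Hence $\rho$ is constant in space and $\nabla P=0$.

### C. Assumptions

**Assumption 1** (*Band-limited potential*). The function $\hat V$ is radial, smooth and nonnegative. It vanishes for $|\omega|\ge\kappa$, and $b:=\hat V(0)>0$.

**Assumption 2** (*Classical solution*). For some $s>n/2+1$ we have $M_0-B^{-1}x\in H^{s+1}(\Omega)$. The pair $(\rho,u)\in C([0,T];H^s(\Omega))$ solves (2) with $P=b\rho^2/2$ and data $(\rho_0,u_0)$.

**Assumption 3** (*High density*). For all $t\in[0,T]$ and $x\in\Omega$,

$$2\pi|\nabla M(t,x)^Tm|>\kappa\qquad\forall m\in\mathbb Z^n\setminus\{0\}.\tag{4}$$

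Condition (4) holds whenever $\|\nabla X\|<2\pi/\kappa$ in operator norm, so it allows anisotropic deformations. Replacing $M(t,x)$ by $M(\ell^{1+n/2}t,\ell x)$ gives another Euler solution and multiplies $\nabla M$ by $\ell$. Thus every solution in Assumption 2 has a rescaled copy satisfying (4) for the same $V$.

### D. Initial data

Let $\Gamma^*=2\pi B^{-T}\mathbb Z^n$. We expand periodic functions and measures as $f=\sum_{k\in\Gamma^*}\hat f_ke^{\mathrm ik\cdot x}$.

Define $M_0^\varepsilon$ and $u_0^\varepsilon$ by keeping only the modes $|k|\le\varepsilon^{-1/3}$ of $M_0-B^{-1}x$ and $u_0$. If $M_0$ and $u_0$ are real analytic, we may instead take $M_0^\varepsilon=M_0$ and $u_0^\varepsilon=u_0$. In both cases $M_0^\varepsilon\to M_0$ in $C^1$, so $M_0^\varepsilon$ is an index function for small $\varepsilon$. Put

$$x_i^0=(M_0^\varepsilon)^{-1}(\varepsilon i),\qquad v_i^0=u_0^\varepsilon(x_i^0).\tag{5}$$

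The admissible perturbations of (5) are governed by $\lambda_\varepsilon$, the smallest $\lambda\ge1$ such that

$$|\nabla\hat V|\le\lambda\,(\hat V+\varepsilon^2\lambda^2)\quad\text{on }\mathbb R^n.\tag{6}$$

From now on $C,c>0$ denote constants independent of $\varepsilon$, and $\varepsilon$ is sufficiently small.

**Proposition 1.** *Under Assumption 1, $c\log(1/\varepsilon)\le\lambda_\varepsilon\le C\varepsilon^{-1/2}$.*

*Proof.* A nonnegative function with bounded second derivatives satisfies $|\nabla\hat V|^2\le C\hat V$. Hence $|\nabla\hat V|\le C(\hat V+\varepsilon^2\lambda^2)/(\varepsilon\lambda)$, and (6) holds once $\varepsilon\lambda^2\ge C$.

For the lower bound, (6) says that $\log(\hat V+\varepsilon^2\lambda_\varepsilon^2)$ is $\lambda_\varepsilon$-Lipschitz. Comparing $\omega=0$ with $|\omega|=\kappa$ gives $\kappa\lambda_\varepsilon\ge\log(b/(\varepsilon^2\lambda_\varepsilon^2))\ge\log(c/\varepsilon)$. ∎

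## III. Derivation of the Euler Equations

Assumptions 1–3 hold throughout this section. With $\langle k\rangle=(1+|k|^2)^{1/2}$, define

$$\|f\|_{s,\tau}^2=\sum_k\langle k\rangle^{2s}e^{2\tau\langle k\rangle}|\hat f_k|^2,\qquad [f]_\tau=\sum_k\langle k\rangle e^{\tau\langle k\rangle}|\hat f_k|.$$

Since $s>n/2+1$, we have $[f]_\tau\le C\|f\|_{s,\tau}$. Set

$$\tau_0=\varepsilon^{1/3},\qquad\gamma=\min\Big(2,\frac s3\Big)\Big(1-\frac n{2s}\Big).$$

A quantity is *negligible* if it is bounded by $C\exp(-c\varepsilon^{-2/3})$ uniformly in all other variables. We write $\mathcal R$ for any such bound. Multiplication by a power of $\varepsilon$ preserves this property.

Let $K$ be convolution with $\varepsilon^{-n}V(\cdot/\varepsilon)$, so that $K$ multiplies $\hat f_k$ by $\hat V(\varepsilon k)$. With $\mu=\varepsilon^n\sum_i\delta_{x_i}$, the second equation of (1) reads $\dot v_i=-\nabla K\mu(x_i)$.

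Only finitely many $m$ can come close to violating (4). By compactness we can therefore fix $\delta>0$ such that

$$\hat V(\omega)\ge b/2\ \text{ for }|\omega|\le\delta,\qquad 2\pi|\nabla M^Tm|\ge\kappa+3\delta\ \text{ for }m\ne0.\tag{7}$$

### A. Continuous approximation

Both choices of data in Section II-D satisfy

$$\begin{aligned}\|M_0^\varepsilon-B^{-1}x\|_{s+1,2n\tau_0}+\|u_0^\varepsilon\|_{s,2n\tau_0}&\le C,\\ \|M_0^\varepsilon-M_0\|_{H^1}+\|u_0^\varepsilon-u_0\|_{L^2}&\le C\varepsilon^{s/3}.\end{aligned}\tag{8}$$

Put $\rho_0^\varepsilon=\det\nabla M_0^\varepsilon$. We first replace the Euler solution by an analytic one that includes the smoothing $K$.

**Proposition 2.** *There are real trigonometric polynomials $\tilde\rho(t,\cdot)$ and $\tilde u(t,\cdot)$, of class $C^1$ in $t\in[0,T]$, and a number $\tau_*\in[c\tau_0,\tau_0]$ with the following properties, uniformly in $t$.*

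1. *The frequencies of $\tilde u$ satisfy $|k|\le\delta/\varepsilon$, and $[\tilde u]_{\tau_*}\le C$.*
2. *$\|\tilde u-u\|_\infty\le C\varepsilon^\gamma$ and $\|\nabla\tilde u-\nabla u\|_\infty\to0$.*
3. *The differences $\tilde\rho(0)-\rho_0^\varepsilon$ and $\tilde u(0)-u_0^\varepsilon$ are negligible in the supremum norm, and so are the residuals*

$$r_1=\partial_t\tilde\rho+\nabla\cdot(\tilde\rho\tilde u),\qquad r_2=\partial_t\tilde u+(\tilde u\cdot\nabla)\tilde u+\nabla K\tilde\rho.\tag{9}$$

The proof is in the Appendix.

Let $\tilde\Phi_t$ be the flow of $\tilde u$, and define the reference trajectories $y_i(t)=\tilde\Phi_t(x_i^0)$. Interpolation in (8) gives $\|M_0^\varepsilon-M_0\|_\infty\le C\varepsilon^\gamma$. By Gronwall's inequality, $\nabla\tilde\Phi_t\to\nabla\Phi_t$ uniformly, and

$$|y_i(t)-X(t,\varepsilon i)|\le C\varepsilon^\gamma,\qquad |y_i(t)-y_j(t)|\ge c\varepsilon|i-j|.\tag{10}$$

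### B. Accuracy of discretization

We now show that the potential cannot distinguish the measure $\nu=\varepsilon^n\sum_i\delta_{y_i}$ from the density $\tilde\rho$.

**Proposition 3.** *For $t\in[0,T]$ and $|k|\le(\kappa+\delta)/\varepsilon$, the difference $\hat\nu_k-\hat{\tilde\rho}_k$ is negligible.*

*Proof.* Apply Poisson summation to the smooth $\mathbb Z^n$-periodic function $a\mapsto\exp(-\mathrm ik\cdot\tilde\Phi_t((M_0^\varepsilon)^{-1}(a)))$, and substitute $a=M_0^\varepsilon(x)$. This gives

$$\hat\nu_k=\frac1{|\Omega|}\sum_{m\in\mathbb Z^n}\int_\Omega e^{\mathrm i\varphi_m}\rho_0^\varepsilon\,dx,\qquad \varphi_m=\frac{2\pi}\varepsilon\,m\cdot M_0^\varepsilon-k\cdot\tilde\Phi_t.\tag{11}$$

The term $m=0$ is the $k$-th coefficient of the density $\bar\rho$ transported from $\rho_0^\varepsilon$ by $\tilde u$. The continuity equation and (9) give

$$\|\bar\rho(t)-\tilde\rho(t)\|_{L^1}\le\|\rho_0^\varepsilon-\tilde\rho(0)\|_{L^1}+\int_0^T\|r_1\|_{L^1}dt\le\mathcal R.$$

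Now let $m\ne0$. The matrix $G=\nabla M_0^\varepsilon(\nabla\tilde\Phi_t)^{-1}$ converges uniformly to $\nabla M(t,\Phi_t(x))$. By (7), $2\pi|G^Tm|\ge\max(\kappa+2\delta,c|m|)$. Since $\varepsilon|k|\le\kappa+\delta$, on the real domain

$$|\nabla\varphi_m|=\Big|(\nabla\tilde\Phi_t)^T\Big(\frac{2\pi}\varepsilon G^Tm-k\Big)\Big|\ge\frac{c|m|}\varepsilon.\tag{12}$$

On the complex strip $|\operatorname{Im}x|\le\tau_*$ we have $|\nabla\tilde u|\le C$, and hence $|\operatorname{Im}\tilde u(x)|\le C|\operatorname{Im}x|$. By Gronwall's inequality, $\tilde\Phi_t$ extends holomorphically, with bounded gradient, to a strip $|\operatorname{Im}x|<2r$ with $r=c\tau_0$. By (8) the same holds for $M_0^\varepsilon$. Therefore $|\nabla\varphi_m|\le C|m|/\varepsilon$ on this strip. Cauchy's estimate gives $|\nabla^2\varphi_m|\le C|m|/(\varepsilon r)$ for $|\operatorname{Im}x|\le r$.

Set $g=hr\nabla\varphi_m/|\nabla\varphi_m|$, where $h\in(0,1)$ is a small constant. This real periodic field satisfies $|\nabla g|\le C$. Taylor's formula and (12) give

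$$\operatorname{Im}\varphi_m(x+\mathrm ig(x))\ge(ch-Ch^2)\frac{r|m|}\varepsilon\ge c|m|\varepsilon^{-2/3}.$$

The integrand in (11) is holomorphic and $\Gamma$-periodic. By Stokes' theorem we may integrate over $x+\mathrm ig(x)$ instead, with the bounded Jacobian $\det(I+\mathrm i\nabla g)$. The integral is thus at most $C\exp(-c|m|\varepsilon^{-2/3})$. The sum over $m\ne0$ is negligible. ∎

### C. Stability

Take a periodic solution of (1). It exists globally, because the periodized force is smooth and bounded. Write $\lambda=\lambda_\varepsilon$ and

$$d_i=x_i-y_i,\qquad z_i=v_i-\tilde u(t,x_i),\qquad f=\mu-\tilde\rho.$$

For periodic sequences let $\|d\|^2=\varepsilon^n\sum_{i\in\Lambda}|d_i|^2$. As long as $\max_i|d_i|\le\varepsilon$, Lemma 1 in the Appendix and Proposition 3 give

$$\sum_{|k|\le(\kappa+\delta)/\varepsilon}|\hat f_k|^2\le C\varepsilon^{-2}\|d\|^2+\mathcal R.\tag{13}$$

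Define

$$H=\frac12\|z\|^2+\frac{|\Omega|}2\sum_k\hat V(\varepsilon k)|\hat f_k|^2,\qquad E=H+\lambda^2\|d\|^2.$$

The modulated energy $H$ does not see frequencies just outside the support of $\hat V$, although the flow can carry them inside. The last term of $E$ controls these frequencies through (13).

**Proposition 4.** *As long as $\max_i|d_i|\le\varepsilon$, we have $\dot E\le C\lambda E+\mathcal R$.*

*Proof.* Let $\psi=Kf$, so that the second term of $H$ equals $\frac12\int_\Omega\psi\,df$. From (1) and (9),

$$\begin{aligned}\dot z_i&=-\nabla\psi(x_i)-(z_i\cdot\nabla)\tilde u(x_i)-r_2(x_i),\\ \partial_tf&=-\nabla\cdot(\tilde uf)-\nabla\cdot\Big(\varepsilon^n\sum_iz_i\delta_{x_i}\Big)-r_1.\end{aligned}$$

The terms $z_i\cdot\nabla\psi(x_i)$ cancel in $\dot H$, leaving

$$\dot H=-\varepsilon^n\sum_{i\in\Lambda}z_i\cdot\big((z_i\cdot\nabla)\tilde u+r_2\big)(x_i)-\int_\Omega\psi r_1\,dx+J,\qquad J=\int_\Omega\tilde u\cdot\nabla\psi\,df.$$

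Since $\hat V^2\le C\hat V$, we have $\|\psi\|_{L^2}^2\le CH$. Hence $\dot H\le CH+\mathcal R+J$.

Expand the real number $J$ in Fourier series and average it with its conjugate:

$$J=\frac{\mathrm i|\Omega|}2\sum_{j,k\in\Gamma^*}\big(\hat V(\varepsilon j)j-\hat V(\varepsilon k)k\big)\cdot\hat{\tilde u}_{k-j}\,\hat f_j\,\overline{\hat f_k}.$$

A nonzero term has $|k-j|\le\delta/\varepsilon$ and $\min(|j|,|k|)\le\kappa/\varepsilon$. Thus both frequencies lie in the range of (13).

Put $p(k)=\hat V(\varepsilon k)+\varepsilon^2\lambda^2$ and $l=k-j$. By (6), $|\log p(k)-\log p(j)|\le\varepsilon\lambda|l|$. As $\varepsilon|k|\le C$,

$$\begin{aligned}|\hat V(\varepsilon j)j-\hat V(\varepsilon k)k|&\le p(j)|l|+|k|\,|p(j)-p(k)|\\&\le C\lambda|l|e^{\varepsilon\lambda|l|}\sqrt{p(j)p(k)}.\end{aligned}$$

Proposition 1 gives $\varepsilon\lambda\le C\varepsilon^{1/2}\le\tau_*$. Young's inequality for convolutions and (13) now yield

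$$|J|\le C\lambda[\tilde u]_{\tau_*}\sum_{|k|\le(\kappa+\delta)/\varepsilon}p(k)|\hat f_k|^2\le C\lambda\big(H+\lambda^2\|d\|^2\big)+\mathcal R.$$

Finally, $\dot d_i=z_i+\tilde u(x_i)-\tilde u(y_i)$, so

$$\frac d{dt}\lambda^2\|d\|^2\le2\lambda^2\|d\|\|z\|+C\lambda^2\|d\|^2\le C\lambda E.$$

Adding the estimates proves the claim. ∎

### D. Convergence of continuation

**Theorem 1.** *Let $n\ge1$ and let Assumptions 1–3 hold. There are constants $A,C,\varepsilon_0>0$ such that, for $\varepsilon=1/L\le\varepsilon_0$, every periodic solution of (1) with*

$$\max_i\big(|x_i(0)-x_i^0|+|v_i(0)-v_i^0|\big)\le e^{-A\lambda_\varepsilon}\tag{14}$$

*satisfies*

$$\max_{0\le t\le T}\max_i\big(|x_i(t)-X(t,\varepsilon i)|+|v_i(t)-u(t,x_i(t))|\big)\le C\varepsilon^\gamma,$$

*where $\gamma=\min(2,s/3)\,(1-n/(2s))$.*

*Proof.* By Proposition 1, $\varepsilon^{-1}\le e^{C\lambda}$. For large $A$, (14) therefore gives $\max_i|d_i(0)|<\varepsilon$. Proposition 2 and (13) then give $E(0)\le C\varepsilon^{-2}e^{-2A\lambda}+\mathcal R$.

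As long as $\max_i|d_i|\le\varepsilon$, Proposition 4 implies

$$\max_i(|d_i|^2+|z_i|^2)\le2\varepsilon^{-n}E\le Ce^{C\lambda}\big(e^{-2A\lambda}+\mathcal R\big),$$

with constants independent of $A$. The product $e^{C\lambda}\mathcal R$ is negligible, because $\lambda\le C\varepsilon^{-1/2}$. Since $\lambda\ge c\log(1/\varepsilon)$, we can fix $A$ so that the right side is at most $\varepsilon^4$ for small $\varepsilon$.

By continuity the restriction $\max_i|d_i|\le\varepsilon$ holds on all of $[0,T]$. The conclusion follows from (10) and part 2 of Proposition 2. ∎

In particular, the empirical density and momentum converge weakly to $\rho$ and $\rho u$. If $s\ge6$ and $s>n$, then $\gamma>1$, and for each fixed $q$

$$\frac{x_{i+q}-x_i}\varepsilon-\nabla X(t,\varepsilon i)\,q\to0\tag{15}$$

uniformly. This justifies the replacement of differences by index derivatives made in [1].

For analytic data no truncation is needed in (5). For a suitable potential this extends to much rougher data.

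**Corollary 1.** *In Theorem 1, let $\hat V(\omega)=\exp(-\kappa^2/(\kappa^2-|\omega|^2))$ for $|\omega|<\kappa$. Then $\lambda_\varepsilon\le C\log^2(1/\varepsilon)$. Suppose that the Fourier coefficients of $M_0-B^{-1}x$ and $u_0$ are $O(\exp(-\log^p\langle k\rangle))$ for some $p>2$, as holds in every Gevrey class. Then the conclusion holds for the data $x_i(0)=M_0^{-1}(\varepsilon i)$, $v_i(0)=u_0(x_i(0))$.*

*Proof.* Here $|\nabla\hat V|\le C\hat V\log^2\hat V$. Treating the cases $\hat V\ge\varepsilon^2$ and $\hat V<\varepsilon^2$ separately gives $|\nabla\hat V|\le C\log^2(1/\varepsilon)(\hat V+\varepsilon^2)$. The truncation changes the data by at most $C\exp(-c\log^p(1/\varepsilon))$, so (14) holds. ∎

## IV. Necessity of the assumptions

In this section we ask when the particles can follow a fluid to a vanishing fraction of their spacing:

$$\max_{0\le t\le T}\max_i|x_i(t)-X(t,\varepsilon i)|=o(\varepsilon).\tag{16}$$

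Property (16) implies (15). It also gives $|x_{i+q}-x_i|\ge c\varepsilon|q|$, which lets us pass to the limit in lattice sums by dominated convergence.

### A. Density condition

**Proposition 5.** *Let Assumptions 1 and 2 hold, and let (4) hold at $t=0$. Suppose that $\hat V(2\pi\nabla M(t,x)^Tm)>0$ for some $t\in(0,T]$, $x\in\Omega$ and $m\ne0$. Then no family of periodic solutions with $\max_i|v_i(0)-u_0(x_i(0))|\to0$ satisfies (16).*

*Proof.* Assume (16). The potential energy per particle converges uniformly in $t$ to $\int_{[0,1]^n}W(\nabla X)\,da$. By (3) this equals

$$\frac b2\int\rho(t,X)\,da-\frac{V(0)}2+D(t),$$

where $D\ge0$ collects the terms $m\ne0$. We have $D(0)=0$ and $\int_0^TD\,dt>0$.

The particles conserve their energy, and the Euler solution conserves $\int(|\partial_tX|^2+b\rho(t,X))\,da$. Consequently

$$\int_0^T\|v\|^2dt\to\int_0^T\!\!\int|\partial_tX|^2\,da\,dt-2\int_0^TD\,dt.$$

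However, the piecewise constant interpolations of $x_i$ converge uniformly to $X$. Their time derivatives are bounded in $L^2$, and so converge weakly to $\partial_tX$. This contradicts the weak lower semicontinuity of the norm. ∎

### B. Pressure law

Now let $V$ be any radial potential that is smooth away from the origin and satisfies, for some $\beta>0$,

$$|D^jV(x)|\le C|x|^{-n-j-\beta}\qquad(|x|\ge1,\ j=0,1,2).\tag{17}$$

Then $W$ is of class $C^2$. Let $P$ be smooth with $P'>0$, so that (2) has local smooth solutions [19]. Let $\mathcal O$ be a nonempty connected open set of matrices with positive determinant.

**Definition 1.** The continuation is *exact* on $\mathcal O$ with pressure $P$ if the following holds. For every $B\in\mathcal O$ and all real-analytic data $(M_0,u_0)$ with $(\nabla M_0)^{-1}\in\mathcal O$ everywhere, there are $T>0$ and periodic solutions of (1) satisfying (16).

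It is *stable* if, moreover, (16) holds for every family of periodic solutions whose initial positions and velocities lie within $\exp(-\varepsilon^{-2/3})$ of $X(0,\varepsilon i)$ and $u_0(X(0,\varepsilon i))$.

The proof below rests on the Cauchy relations for central forces, which are classical in lattice theory [18].

**Theorem 2.** *Let $n\ge2$, let $V$ be as above, and let the continuation be exact on $\mathcal O$ with pressure $P$. Then:*

1. *There are constants $b>0$ and $W_0$ such that $P'(\rho)=b\rho$ and $W(F)=W_0+b\rho/2$ for all $F\in\mathcal O$, where $\rho=1/\det F$.*
2. *The support of $V$ is unbounded.*

*Proof of part 1.* Let $\phi(t,a)$ be a smooth vector field, $\mathbb Z^n$-periodic in $a$ and compactly supported in $t\in(0,T)$. Write $\phi_i=\phi(t,\varepsilon i)$. Since $\nabla V$ is odd, (1) gives

$$\varepsilon^n\sum_{i\in\Lambda}\int x_i\cdot\ddot\phi_i\,dt=-\frac{\varepsilon^n}2\sum_{i\in\Lambda}\sum_{q\ne0}\int\nabla V\Big(\frac{x_{i+q}-x_i}\varepsilon\Big)\cdot\frac{\phi_{i+q}-\phi_i}\varepsilon\,dt.$$

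By (15)–(17) the limit is $\partial_t^2X=\operatorname{div}DW(\nabla X)$. On the other hand, (2) gives

$$\partial_t^2X=P'(\rho)(\nabla X)^{-T}\nabla\log\det\nabla X.$$

Equate the two expressions at $t=0$ for $X(0,a)=Fa+h\xi\sin(2\pi m\cdot a)$, where $F\in\mathcal O$, $\xi\in\mathbb R^n$ and $m\in\mathbb Z^n$. Dividing by $h$ and letting $h\to0$ yields

$$D^2W(F)[\xi\otimes m,\xi\otimes m]=P'(\rho)(\xi\cdot\zeta)^2,\qquad\zeta=F^{-T}m.\tag{18}$$

Both sides are polynomials in $m$, so (18) holds for all $m\in\mathbb R^n$.

Write $V(z)=g(|z|^2)$. In the following sums $z$ runs over $F\mathbb Z^n\setminus\{0\}$, and $g',g''$ are evaluated at $|z|^2$. With $S=\sum g'\,zz^T$ we have $DW(F)=SF^{-T}$, and (18) becomes

$$2\sum g''\,(z\cdot\xi)^2(z\cdot\zeta)^2+|\xi|^2\,\zeta^TS\zeta=P'(\rho)(\xi\cdot\zeta)^2.$$

The first and last terms are symmetric in $\xi,\zeta$. Hence so is the second, which means $S=\alpha I$ for a scalar $\alpha$.

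The coefficient of $\xi_1^2\zeta_2^2$ gives $2\sum g''z_1^2z_2^2=-\alpha$. The coefficient of $\xi_1\xi_2\zeta_1\zeta_2$ gives $8\sum g''z_1^2z_2^2=2P'$. Thus $P'=-2\alpha$, and

$$DW(F)=-\tfrac12P'(\rho)F^{-T}.\tag{19}$$

Differentiating (19) in the direction $\xi\otimes m$, we find that the left side of (18) equals $\frac12(\rho P''+P')(\xi\cdot\zeta)^2$. Therefore $\rho P''=P'$, that is, $P'=b\rho$. Integrating (19) gives the formula for $W$.

*Proof of part 2.* Suppose that the support is bounded, and put $G=F^TF$. On some open set of positive definite matrices $G$,

$$\frac12\sum_{q\in Q}g(q^TGq)=W_0+\frac b2(\det G)^{-1/2},$$

where $Q\subset\mathbb Z^n\setminus\{0\}$ is finite and nonempty.

Since $n\ge2$, for each $q\in Q$ there is a nonzero symmetric matrix $H_q$ with $q^TH_qq=0$. Let $\mathcal D$ be the product of the derivatives in the directions $H_q$. It annihilates the left side and the constant, so $\mathcal D^2(\det G)^{-1/2}=0$. But $(\det G)^{-1/2}=\pi^{-n/2}\int e^{-z^TGz}dz$, which gives

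$$\mathcal D^2(\det G)^{-1/2}=\pi^{-n/2}\int_{\mathbb R^n}\prod_{q\in Q}(z^TH_qz)^2e^{-z^TGz}dz>0.$$

This is a contradiction. ∎

Thus, for $n\ge2$, the nonquadratic pressure laws obtained formally in [1] cannot hold in the sense of (16) on an open set of deformations.

### C. Choice of the potential

Consider the connected set of dense lattices $\mathcal O_r=\{F:\det F>0,\ \|F\|<r\}$.

**Theorem 3.** *Let $n\ge2$, $r>0$, and let $V$ be a radial Schwartz function. The continuation is exact and stable on $\mathcal O_r$ for some pressure $P$ if and only if $V$ satisfies Assumption 1 with $\kappa=2\pi/r$.*

*Proof of sufficiency.* Take $P=b\rho^2/2$. For data in Definition 1, condition (4) holds at $t=0$, and hence on a short interval. Apply Theorem 1 with untruncated data and $s>\max(6,n)$. Then $\gamma>1$, and $\exp(-\varepsilon^{-2/3})\le e^{-A\lambda_\varepsilon}$ by Proposition 1.

*Proof of necessity.* Theorem 2 and (3) give, for $F\in\mathcal O_r$,

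$$\sum_{m\ne0}\hat V(2\pi F^{-T}m)=(2W_0+V(0))\det F+b-\hat V(0).$$

For $F=\ell I$ and $\ell\to0$, the left side decays faster than any power of $\ell$. Hence the right side vanishes identically, and $\hat V(0)=b>0$.

Next take $F=\operatorname{diag}(\ell,\ell',\dots,\ell')$ with $\ell<r$, and let $\ell'\to0$. Since $\hat V$ is radial, we obtain $\sum_{j\ge1}\hat V(j\omega)=0$ whenever $|\omega|>\kappa$. Möbius inversion applies by the rapid decay of $\hat V$. It gives $\hat V(\omega)=0$ for these $\omega$.

It remains to prove positivity. Suppose $\hat V(\omega)<0$, so that $0<|\omega|<\kappa$. Fix $\ell<\pi/\kappa$. After a small change of $\omega$, we may assume that $p\ell\omega\in2\pi\mathbb Z^n$ for an integer $p\ge1$.

In microscopic units, consider configurations $\ell i+d_i$ with $d_i$ periodic of period $p$ in each direction. They obey a smooth finite-dimensional ODE, independent of $\varepsilon$, with the equilibrium $d=0$. Its linearization is

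$$\ddot d_i=-\sum_qD^2V(\ell q)(d_i-d_{i+q}).$$

For $m\ne0$, the vectors $2\pi m/\ell$ and $2\pi m/\ell-\omega$ lie outside the support of $\hat V$. Poisson summation therefore gives

$$\sum_qD^2V(\ell q)(1-e^{\mathrm i\ell\omega\cdot q})=\ell^{-n}\hat V(\omega)\,\omega\omega^T.$$

The mode $d_i=\omega\cos(\ell\omega\cdot i)$ is thus exponentially unstable. By the unstable manifold theorem, the nonlinear ODE has a solution with $d(0)\ne0$ and $(d,\dot d)(t)=O(e^{ct})$ as $t\to-\infty$.

Let $T$ be the time given by Definition 1 for $M_0=x/\ell$ and $u_0=0$. For $L$ divisible by $p$,

$$x_i(t)=\varepsilon\ell i+\varepsilon d_i\big((t-T)/\varepsilon\big)$$

is a periodic solution of (1). It starts within $O(e^{-cT/\varepsilon})$ of the lattice at rest. At time $T$ its distance from that lattice is $\varepsilon\max_i|d_i(0)|$, which contradicts stability. ∎

## V. Conclusion

For band-limited positive definite potentials, the continuation from Newton's laws to the Euler equations is a true hydrodynamic limit. It needs no isotropy and lasts as long as the solution is classical and the density condition (4) holds. For $n\ge2$, exact continuation on an open set of deformations forces a quadratic pressure. Among radial Schwartz potentials, exact and stable continuation on all dense lattices singles out this class.

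The main restriction is the preparation of the initial data. We do not know whether the tolerance in (14) can be replaced by a power of $\varepsilon$, and the method does not address positive temperature.

## Appendix

The first lemma is a form of the large sieve inequality.

**Lemma 1.** *If $\max_i|d_i|\le\varepsilon$, then*

$$\sum_{|k|\le(\kappa+\delta)/\varepsilon}|\hat\mu_k-\hat\nu_k|^2\le C\varepsilon^{-2}\|d\|^2.$$

*Proof.* Put $p_i=y_i+\theta d_i$ and $D_k(\theta)=\varepsilon^n\sum_{i\in\Lambda}d_ie^{-\mathrm ik\cdot p_i}$. Then

$$\hat\mu_k-\hat\nu_k=-\frac{\mathrm i}{|\Omega|}\int_0^1k\cdot D_k(\theta)\,d\theta.$$

Poisson summation for the Gaussian gives

$$\sum_ke^{-\varepsilon^2|k|^2/4}|D_k|^2=C\varepsilon^n\sum_{i\in\Lambda}\sum_{j\in\mathbb Z^n}e^{-|p_i-p_j|^2/\varepsilon^2}\,d_i\cdot d_j.$$

By (10), $|p_i-p_j|\ge\varepsilon(c|i-j|-2)$, so the Gaussian weights have bounded sums over $j$. Using $2|d_i\cdot d_j|\le|d_i|^2+|d_j|^2$, the right side is at most $C\|d\|^2$. Restricting the left side to $\varepsilon|k|\le\kappa+\delta$ and applying the Cauchy–Schwarz inequality in $\theta$ finishes the proof. ∎

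Let $\Pi$ be the projection onto the frequencies $|k|\le\delta/\varepsilon$. On this ball, for $0\le\tau\le1$, define

$$w_0(k)=\langle k\rangle^se^{\tau\langle k\rangle},\qquad w_1(k)=\hat V(\varepsilon k)^{-1/2}w_0(k).$$

The same letters denote the corresponding Fourier multipliers, and $(\cdot,\cdot)$ is the $L^2(\Omega)$ inner product.

**Lemma 2.** *Let $f,g,h$ lie in the range of $\Pi$, let $w\in\{w_0,w_1\}$, and let $\partial$ be a first-order partial derivative. Then*

$$\begin{aligned}|(w\Pi(f\partial g)-f\partial wg,\,wh)|\le{}&C\big([f]_\tau\|g\|_{s,\tau}+[g]_\tau\|f\|_{s,\tau}\big)\|h\|_{s,\tau}\\&+C\tau[f]_\tau\|g\|_{s+1/2,\tau}\|h\|_{s+1/2,\tau}.\end{aligned}$$

*Proof.* The left side is at most

$$C\sum_{k=j+l}|w(k)-w(j)|\,|j|\,|\hat f_l|\,|\hat g_j|\,w(k)|\hat h_k|.$$

On the ball, $w$ is comparable to $w_0$ by (7). Also $\varepsilon\le C\langle k\rangle^{-1}$ there, so $|\nabla\log w|\le C(\langle k\rangle^{-1}+\tau)$.

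If $|l|\ge|j|/2$, we bound $w(k)$ and $w(j)$ separately. If $|l|<|j|/2$, then $\langle\cdot\rangle$ is comparable to $\langle j\rangle$ on the segment from $j$ to $k$, and we use the mean value theorem. Together the two cases give

$$|w(k)-w(j)|\,|j|\le Ce^{\tau\langle j\rangle+\tau\langle l\rangle}\Big(\langle l\rangle^s|j|+|l|\langle j\rangle^s+\tau|l|\langle j\rangle^{s+1/2}\langle k\rangle^{1/2}\Big).$$

Apply Young's inequality to each of the three terms. ∎

*Proof of Proposition 2.* Put $\sigma=\sqrt\rho$ and $U=(\sigma,u)$. Since $\rho$ is bounded below, $U\in C([0,T];H^s)$. Define $\tilde U=(\tilde\sigma,\tilde u)$ in the range of $\Pi$ by the finite-dimensional system

$$\begin{aligned}\partial_t\tilde\sigma+\Pi\big(\tilde u\cdot\nabla\tilde\sigma+\tfrac12\tilde\sigma\nabla\cdot\tilde u\big)&=0,\\ \partial_t\tilde u+\Pi\big((\tilde u\cdot\nabla)\tilde u+2K(\tilde\sigma\nabla\tilde\sigma)\big)&=0,\end{aligned}\tag{20}$$

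with $\tilde U(0)=\Pi(\sqrt{\rho_0^\varepsilon},u_0^\varepsilon)$. Set $\tilde\rho=\tilde\sigma^2$.

*Step 1: initial data.* By (8), the functions $\rho_0^\varepsilon(\cdot+\mathrm iy)$ with $|y|<2n\tau_0$ are bounded in $H^s$ and converge uniformly to $\rho_0>0$. Their square roots are therefore holomorphic in $x+\mathrm iy$. They are bounded in $H^s$ by the standard composition estimate.

Use this for $y\in\{-\tau_0,\tau_0\}^n$, together with $e^{2\tau_0|k|}\le\sum_ye^{-2k\cdot y}$. We get $\|\sqrt{\rho_0^\varepsilon}\|_{s,\tau_0}\le C$. Hence $\|\tilde U(0)\|_{s,\tau_0}\le C$, and the modes removed by $\Pi$ are negligible in the supremum norm. By (8), also $\|\tilde U(0)-U(0)\|_{L^2}\le C\varepsilon^{s/3}$.

*Step 2: analytic estimate.* Let $\tau(t)\le\tau_0$ be decreasing, and put

$$N=\|w_1\tilde u\|_{L^2}^2+4\|w_0\tilde\sigma\|_{L^2}^2.$$

This is comparable to $\|\tilde U\|_{s,\tau}^2$. Differentiate it along (20). Since $w_1^2K=w_0^2$ on the range of $\Pi$, the coupling terms are

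$$-4\big(w_0\Pi(\tilde\sigma\nabla\tilde\sigma),w_0\tilde u\big)-4\big(w_0\Pi(\tilde\sigma\nabla\cdot\tilde u),w_0\tilde\sigma\big).$$

Up to the commutators of Lemma 2, integration by parts turns them into $4(w_0\tilde\sigma,\nabla\tilde\sigma\cdot w_0\tilde u)$. The transport terms are treated by the same lemma and the identity $(g,\tilde u\cdot\nabla g)=-\frac12(g,(\nabla\cdot\tilde u)g)$. We obtain

$$\dot N\le C_1[\tilde U]_\tau N+\big(C_1\tau[\tilde U]_\tau+c_1\dot\tau\big)\|\tilde U\|_{s+1/2,\tau}^2.$$

Choose $R=2+2\sup_t[U]_0$ and $\tau(t)=\tau_0e^{-C_1Rt/c_1}$. As long as $[\tilde U]_\tau\le R$, the last term is nonpositive, and so

$$\|\tilde U\|_{s,\tau}\le C.\tag{21}$$

*Step 3: comparison with the Euler solution.* While (21) holds, the terms discarded by $\Pi$ in (20) have supremum norm at most $Ce^{-\tau\delta/\varepsilon}[\tilde U]_\tau^2$. This is negligible. The second discarded term is $r_2$, and $r_1$ is $2\tilde\sigma$ times the first. Hence $r_1$ and $r_2$ are negligible.

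Since $\hat V$ is even and smooth, $|b-\hat V(\omega)|\le C\min(1,|\omega|^2)$. Therefore

$$\|(b-K)\nabla\tilde\sigma^2\|_{L^2}\le C\varepsilon^{\min(2,s-1)}.$$

Up to an $L^2$ residual of this size, $\tilde U$ solves the same system as $U$, namely

$$\partial_t\sigma+u\cdot\nabla\sigma+\tfrac12\sigma\nabla\cdot u=0,\qquad\partial_tu+(u\cdot\nabla)u+2b\sigma\nabla\sigma=0.$$

This system is symmetric hyperbolic, and both solutions have bounded gradients. Differentiating $\|\tilde u-u\|_{L^2}^2+4b\|\tilde\sigma-\sigma\|_{L^2}^2$ and integrating by parts, we get from Gronwall's inequality

$$\|\tilde U-U\|_{L^2}\le C\varepsilon^{\min(2,s/3)}.\tag{22}$$

Here we used $s/3\le s-1$, which follows from $s>3/2$.

*Step 4: extension to $[0,T]$.* Splitting the frequencies at $\langle k\rangle=Q$ gives

$$[\tilde U]_\tau\le e^{\tau Q}\big([U]_0+C_Q\|\tilde U-U\|_{L^2}\big)+CQ^{-(s-1-n/2)}\|\tilde U\|_{s,\tau}.$$

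Choose first $Q$ large and then $\varepsilon$ small. By Step 1, the right side is at most $R-1$ at $t=0$. By (21) and (22), it stays at most $R-1$ as long as $[\tilde U]_\tau\le R$. Hence the solution of (20) exists on $[0,T]$, and all the estimates hold there.

Take $\tau_*=\tau(T)$. Parts 1 and 3 are now proved. Part 2 follows by interpolation between (22) and the $H^s$ bound in (21). ∎
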